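# An additive law for cell volumes and the internal spectrum of clusters in the perceptron above capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperplanes normal to $M=\lfloor\gamma N\rfloor$ Gaussian patterns cut the coupling space of a perceptron into cells. For every $\gamma>2$ we describe the cells in a Hamming ball of radius $\delta_0(\gamma)N$ around a uniformly chosen cell. With high probability, the rescaled $N$-th root of the volume of *every* cell in this ball is the positive part of one affine function of its outputs, up to an error $k(k/N)^{1/50}$ at distance $k\ge1$. The coefficients come from the maximal-margin solution of the central cell. For $1\ll k\ll N$ this gives the internal multifractal spectrum of the cluster of cells at distance $k$, the number of these cells, and the volume available to a student who may make $k$ errors. It also shows that above capacity a typical cell differs from its neighbors by exponential factors in volume. No replica ansatz is used.

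## I. Introduction

A perceptron with coupling vector $J\in\mathbb R^N$ classifies a pattern $\xi$ by the sign of $J\cdot\xi$. Given patterns $\xi^1,\dots,\xi^M$, the couplings that produce the outputs $\sigma\in\{\pm1\}^M$ form the *cell*
$$C(\sigma)=\{J:\ \sigma^\mu J\cdot\xi^\mu>0\ \text{ for all }\mu\}.$$
For $M\approx\gamma N$ random patterns, most outputs are realizable if $\gamma<2$, and only an exponentially small fraction if $\gamma>2$ [2]. Gardner [3] computed the typical cell volume below this capacity. The whole distribution of volumes was later studied with replicas and the language of multifractals [4–6].

Weigt [1] asked how the cells are arranged relative to one another. He formed the *cluster* of cells whose outputs differ from those of a central cell in a fraction $\delta$ of the places, and computed its internal size distribution in the replica symmetric approximation. The total volume of a cluster is the version space of a student who tolerates errors. From his spectra he inferred that nearby cells have nearly equal sizes. He left replica symmetry breaking aside.

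Rigorous work has mostly treated independent random outputs. Gardner's formula was proved in [7], the problem of storage with errors [8] was bounded in [9], and a variational formula for every bounded continuous potential was recently obtained in [10]. Above capacity such outputs almost never label a cell, so these results do not describe the surroundings of a cell. A uniformly chosen cell is known in stochastic geometry as the Schläfli cone. Its expected face numbers and intrinsic volumes are known [11, 12], as is its limit in fixed dimension [13].

Here we take Gaussian patterns, $\gamma>2$, and a uniformly chosen central cell. We find that the cell volumes obey an additive law out to a Hamming distance proportional to $N$. The law holds simultaneously for exponentially many cells. Its error per flipped output vanishes with the error rate, so it determines Weigt's spectrum in the limit of small $\delta$, whether or not replica symmetry holds.

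Several ideas are borrowed. The cavity method suggests that a single pattern shifts an optimum by a quadratic amount [14]. Our description of the central cell is an analogue of the description of the typical Poisson hyperplane cell by its inball [15]. We also use the approximate kinematic formula of [16], which descends from Gordon's escape theorem, and Kashin's theorem [17].

Section II states the results and Sec. III describes the central cell. Section IV computes the widths of the cells in a cluster, and Sec. V converts widths into volumes. Section VI treats learning with errors and Sec. VII the spatial distribution of cells. A summary follows.

## II. Cell sizes and clusters above capacity

Fix $\gamma>2$ and $M=\lfloor\gamma N\rfloor$. The patterns are independent standard Gaussian vectors. We write
$$n=N-1,\qquad a=M/N-1,\qquad \beta=\sqrt{2/\pi},\qquad c_*=e^{1+\gamma_E/2}/\sqrt\pi\approx2.047,$$
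where $\gamma_E$ is Euler's constant. The variable $Y$ is the absolute value of a standard Gaussian, and $H$ is the Gaussian tail function. Constants $c,C>0$ and implied constants depend only on $\gamma$.

Let $P(\sigma)=2^{-N\alpha(\sigma)}$ be the fraction of the sphere covered by $C(\sigma)$. The number $\alpha(\sigma)$ is the *crowding index*. Let $\kappa(\sigma)=\max_{|J|\le1}\min_\mu\sigma^\mu J\cdot\xi^\mu$ be the margin. We use the rescaled quantities
$$X(\sigma)=\frac{M-N}{c_*}\,P(\sigma)^{1/N},\qquad t(\sigma)=\beta(M-N)\,\kappa(\sigma).$$
Both vanish for an empty cell.

Almost surely there are $\mathcal N=2\sum_{l<N}\binom{M-1}{l}$ nonempty cells [2]. Choose the central output $s$ uniformly among them, and let $\mathbb Q$ be the joint law of the patterns and $s$. In [1] centers are weighted by $P(s)^p$, and our choice is the limit $p\downarrow0$ at finite $N$. Let $s_S$ be $s$ with the outputs in $S\subset\{1,\dots,M\}$ flipped.

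Put $g_\mu=s^\mu\xi^\mu$. The point of the convex hull of the $g_\mu$ nearest to the origin is
$$\kappa w=\sum_{\mu\in I}\lambda_\mu g_\mu,\qquad |w|=1,\quad \lambda_\mu>0,\quad \sum_{\mu\in I}\lambda_\mu=1 .$$
Here $\kappa=\kappa(s)$, $w$ is the maximal-margin solution, and $I$ is its set of support patterns. The fields $h_\mu=g_\mu\cdot w$ equal $\kappa$ on $I$ and almost surely exceed it elsewhere. With $t=t(s)$, define
$$\varepsilon_\mu=\begin{cases}\ \ \frac12(\beta N\lambda_\mu)^2,&\mu\in I,\\ -\frac12(ah_\mu)^2,&\mu\notin I,\end{cases}\qquad\qquad E_S=t+\sum_{\mu\in S}\varepsilon_\mu .$$
Let $\varepsilon$ equal $Y^2/2$ with probability $1/\gamma$, and $-(\gamma-1)^2Y^2/2$ otherwise.

**Theorem 1 (additive law).** *For every $\gamma>2$ there is $\delta_0>0$ such that, for large $N$, the following holds with $\mathbb Q$-probability at least $1-1/N$. For all $1\le k\le\delta_0N$ and all $S$ with $|S|\le k$,*
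$$\big|X(s_S)-(E_S)_+\big|\le k\,(k/N)^{1/50}.\tag{1}$$
*The same bound holds with $t(s_S)$ in place of $X(s_S)$, and $C(s_S)$ is empty if $E_S<-k(k/N)^{1/50}$.*

*As $N\to\infty$, $t$ converges in law to an exponential variable of rate $1-(\gamma-1)^{-2}$. The empirical distribution of the $\varepsilon_\mu$ converges in probability to the law of $\varepsilon$.*

To state the spectrum, put
$$\Lambda(\theta)=\ln\mathbb E e^{\theta\varepsilon}=\ln\left[\frac{1}{\gamma\sqrt{1-\theta}}+\frac{\gamma-1}{\gamma\sqrt{1+(\gamma-1)^2\theta}}\right],\qquad \Lambda^*(x)=\max_{0\le\theta<1}\,[\theta x-\Lambda(\theta)].$$
Let $\mathcal N_k(x)$ be the number of sets $S$ with $|S|=k$ and $X(s_S)>xk$.

**Theorem 2 (internal spectrum).** *Let $\gamma>2$, $k\to\infty$ and $k/N\to0$. In the following, $o(\cdot)$ is meant in $\mathbb Q$-probability.*

*(a) For every fixed $x\ge0$,*
$$\mathcal N_k(x)=\binom Mk\,e^{-k\Lambda^*(x)+o(k)} .$$
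*In particular, the number of nonempty cells at distance $k$ from $s$ is*
$$\binom Mk\left(\frac{2\sqrt2\,(\gamma-1)}{\gamma\sqrt{1+(\gamma-1)^2}}+o(1)\right)^k .$$

*(b) The total volume $V_k=\sum_{|S|\le k}P(s_S)$ satisfies*
$$V_k^{1/N}=\frac{c_*k}{M-N}\left[\ln\frac Nk-\frac12\ln\Big(\pi\ln\frac Nk\Big)+1+o(1)\right].$$
*The same formula holds for the volume of the single cell obtained by flipping the $k$ outputs with the largest $\lambda_\mu$.*

## III. The central cell

Let $G$ be the matrix with rows $g_\mu$. Under $\mathbb Q$ it is a standard Gaussian matrix conditioned on the event that $GJ>0$ for some $J$. This event has probability $\mathcal N/2^M$.

Write $g_\mu=h_\mu w+z_\mu$, and let $Z:w^\perp\to\mathbb R^M$ have rows $z_\mu$. Put $j=|I|\le N$ and $i=N-j$. Let $y=\chi\lambda/|\lambda|$, extended by zero outside $I$, where $\chi$ is an independent chi variable with $N+1$ degrees of freedom. Then $Z^Ty=0$. Let $D$ be the product of the $j-1$ nonzero eigenvalues of $Z_IZ_I^T$.

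Given $(I,\kappa,w)$, define a *reference law* as follows.

- The $y_\mu$, $\mu\in I$, are independent copies of $Y$.
- The $h_\mu$, $\mu\notin I$, are independent standard Gaussians conditioned to exceed $\kappa$, independent of $y$.
- Given these, $Z$ is a standard Gaussian map from $w^\perp$ to $y^\perp\subset\mathbb R^M$.

**Lemma 3.** *Under $\mathbb Q$, the pair $(i,\kappa)$ has law*
$$\frac2{\mathcal N}\binom Mj\frac{\kappa^i}{i!}\,e^{-j\kappa^2/2}\,(2H(\kappa))^{M-j}\ \mathbb E(Y_1+\dots+Y_j)^{i+1}\,d\kappa ,\tag{2}$$
*where the $Y_l$ are independent copies of $Y$. Given $(I,\kappa,w)$, the law of $(y,h,Z)$ has density proportional to $\|y\|_1^{i+1}D$ with respect to the reference law.*

*Proof.* We use the linear Blaschke–Petkantschin formula [15] in the following form. A standard Gaussian map of $\mathbb R^d$ onto $\mathbb R^{d'}$ has a uniform row space. Its restriction to that space is, independently, a Gaussian square matrix weighted by $|\det|^{d-d'}$.

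Fix $I$ and let $G$ be unconditioned. Let $\kappa w$ be the point of the affine hull of $(g_\mu)_{\mu\in I}$ nearest to the origin, with affine coordinates $\lambda$. Then $I$ is the support set exactly when $\lambda>0$ and $h_\mu>\kappa$ for all $\mu\notin I$. The rows outside $I$ therefore contribute $H(\kappa)^{M-j}$ and have the stated law.

Put $e=\mathbf 1/\sqrt j\in\mathbb R^I$ and write $G_I=ef^T+A$. Here $f$ and the map $A:\mathbb R^N\to e^\perp$ are independent standard Gaussians. The component of $f$ orthogonal to the row space of $A$ is $\sqrt j\,\kappa w$. Hence $j\kappa^2$ is chi-square with $i+1$ degrees of freedom, independent of $(w,Z_I)$.

Restricted to the row space of $A$, the map $Z_I$ is a $j\times(j-1)$ Gaussian matrix weighted by
$$|\det(\Pi_{e^\perp}Z_I)|^{i+1}=|\hat y\cdot e|^{i+1}D^{(i+1)/2}.$$
Here $\Pi$ denotes orthogonal projection and $\hat y=\lambda/|\lambda|$ is the normal to the range of $Z_I$. So $\hat y$ is uniform up to sign, with weight $|\hat y\cdot e|^{i+1}$. Given $\hat y$, the square matrix into $\hat y^\perp$ carries the weight $|\det|^{i+2}$. Under the reference law this weight is $|\det|^{i}$, and the ratio is $D$. Multiplication by $\chi$ turns the weight of $\hat y$ into $\|y\|_1^{i+1}$.

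It remains to collect constants. The condition $\lambda>0$ selects two of the $2^j$ orthants. With $l=i+1$, the weight $|\hat y\cdot e|^l$ has mean $\mathbb EY^l/\mathbb E\chi_j^l$, where $\chi_j$ has $j$ degrees of freedom. The chi density of $\sqrt j\kappa$ has normalizer $2^{l/2-1}\Gamma(l/2)$, and $2^{l/2-1}\Gamma(l/2)\,\mathbb EY^l=i!$ by the duplication formula. Summing over $I$ and multiplying by $2^M/\mathcal N$ gives (2). ∎

We draw three consequences.

*Tails.* We have $\binom M{N-i}\le a^{-i}\binom MN$ and $2\binom MN/\mathcal N\le M/N$. Also $2H(\kappa)\le\min(e^{-\beta\kappa},e^{-\kappa^2/2})$, $\mathbb Ee^{\kappa Y}\le e^{\kappa^2/2+\beta\kappa}$, and $\mathbb EYe^{\kappa Y}\le(\beta+\kappa)\mathbb Ee^{\kappa Y}$. Multiply (2) by $a^i$, replace $Y_1+\dots+Y_j$ by $Y_1+\dots+Y_N$, and sum over $i$. The result is at most $M(\beta+\kappa)e^{-\beta(M-2N)\kappa}d\kappa$. Hence
$$\mathbb E_{\mathbb Q}\big[a^ie^{ct}\big]\le C.\tag{3}$$

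*Limit law.* Since $2\binom MN/\mathcal N=a-1/a+o(1)$, the density (2) in the variable $t$ is asymptotic to $(1-a^{-2})e^{-t}(t/a^2)^i/i!$ for fixed $i$ and $t$. Summing over $i$ and using Scheffé's lemma gives the exponential law in Theorem 1.

*Change of measure.* Under the reference law, $D$ is independent of $(y,h)$. It is a product of independent chi-square variables with $i+1,\dots,n$ degrees of freedom, so $\mathbb ED^2\le N^2(\mathbb ED)^2$. The inequality $x\le e^{x-1}$ and Gaussian concentration give
$$\mathbb E\|y\|_1^{2i+2}\le e^{C(i+1)^2/j}\big(\mathbb E\|y\|_1^{i+1}\big)^2.\tag{4}$$
Since $i$ is tight, laws of large numbers for $(y,h)$ carry over to $\mathbb Q$. This proves the last assertion of Theorem 1.

For the quantitative estimates, fix $k\ge1$ and a number $L$ with
$$k\ln(eM/k)\le L\le\eta_0N,$$
where $k\le N$ and $\eta_0$ is a small constant. There are then at most $e^L$ sets with $|S|\le k$. Put
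$$\eta=L/N,\qquad R=\sqrt{NL}=N\eta^{1/2},\qquad \Delta=L\eta^{1/7}.$$
Call an event *likely* if it fails with probability at most $N^Ce^{-cL}$. By (3), $\{i\le L,\ t\le L\}$ is likely. On this event the density in Lemma 3 has second moment at most $N^2e^{C\eta L}$. By Cauchy–Schwarz, an event that is likely under the reference law is then likely under $\mathbb Q$, once $\eta_0$ is small. We may thus fix $(I,\kappa,w)$ with $i,t\le L$ and work under the reference law.

Put $b_\mu=ah_\mu$. On $I$ this equals $b_0=t/(\beta N)=O(\eta)$. For a set $S$ let
$$\mathcal Y=\sum_{\mu\in S\cap I}y_\mu^2,\qquad \mathcal B=\sum_{\mu\in S\setminus I}b_\mu^2,\qquad \tilde E_S=t+\tfrac12(\mathcal Y-\mathcal B).$$
The following statements are likely, uniformly in $x\ge0$ and $|S|\le k$:
$$\#\{\mu\in I:y_\mu\le x\}=N\,\mathbb P(Y\le x)+O(R),\qquad \#\{\mu\notin I:b_\mu\le x\}=aN\,\mathbb P(aY\le x)+O(R),\tag{5}$$
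$$\|y\|_1=\beta N+O(R),\qquad \sum_{\mu\in I}\ln y_\mu=N\,\mathbb E\ln Y+O(R),\qquad \mathcal Y+\mathcal B=O(L).\tag{6}$$
Line (5) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Line (6) follows from Bernstein's inequality, with a union bound for its last part. Since $\lambda=y/\|y\|_1$, these give
$$\tilde E_S=E_S+O(L\eta^{1/2}).\tag{7}$$

## IV. Internal cell structure of a cluster

Let $\varsigma_\mu=-1$ on $S$ and $\varsigma_\mu=1$ elsewhere. The vector $w+v/a$ lies in the closure of the cell $s_S$ exactly when $v$ belongs to
$$K_S=\{v\in w^\perp:\ \varsigma_\mu(z_\mu\cdot v+b_\mu)\ge0\ \text{ for all }\mu\}.$$
By general position, the cell is nonempty whenever these closed inequalities have a solution. Define the *width* of a nonempty cell by
$$W(\sigma)=a\,\mathbb E_\zeta\sup\{\zeta\cdot J:\ J\in C(\sigma),\ |J|=1\},$$
where $\zeta$ is a standard Gaussian vector.

**Proposition 4.** *It is likely that the following hold for all $|S|\le k$.*

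*(a) $C(s_S)$ is empty if $\tilde E_S\le-2\Delta$, and nonempty if $\tilde E_S\ge2\Delta$.*

*(b) If $C(s_S)$ is nonempty, its closure is the cone over $w+K_S/a$. Moreover $K_S$ lies in the ball of radius $C\eta^{1/42}$ about the origin, and*
$$\tfrac12W(s_S)^2=\tilde E_S+O(L\eta^{1/42}).$$

We use the approximate kinematic formula [16, Theorems I and 7.1] in this form. Let $\mathcal K$ be a closed convex cone in an $M$-dimensional Euclidean space, and let $d(\mathcal K)$ be the mean squared distance of a standard Gaussian vector from $\mathcal K$. Let $\mathcal L$ be a uniform $n$-dimensional subspace and $0\le x\le M$. Then
$$\begin{aligned}d(\mathcal K)\ge n+x&\ \Longrightarrow\ \mathbb P(\mathcal L\cap\mathcal K\ne\{0\})\le4e^{-x^2/16M},\\ d(\mathcal K)\le n-x&\ \Longrightarrow\ \mathbb P(\mathcal L\cap\mathcal K=\{0\})\le4e^{-x^2/16M}.\end{aligned}\tag{8}$$

*Proof.* Fix $(y,h)$ satisfying (5) and (6), and fix $S$. For an independent $\zeta$, the range $\mathcal L$ of $v\mapsto(\zeta\cdot v,Zv)$ is a uniform $n$-dimensional subspace of $\mathbb R\times y^\perp$. For $u\ge0$ define the polyhedral cone
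$$\mathcal K_u=\{(r_0,r)\in\mathbb R\times y^\perp:\ \text{for some }\ell'\ge0,\ \ r_0\ge u\ell'\ \text{ and }\ \varsigma_\mu(r_\mu+\ell'b_\mu)\ge0\ \text{ for all }\mu\}.$$
Put $u_\pm^2=(2\tilde E_S\pm4\Delta)_+$. We first show that
$$d(\mathcal K_{u_+})\ge n+cN\eta^{10/21},\qquad\text{and}\qquad d(\mathcal K_{u_-})\le n-cN\eta^{10/21}\ \text{ if }\tilde E_S\ge2\Delta.\tag{9}$$
Let $\omega=(\omega_0,\dots,\omega_M)$ be standard Gaussian. Its distance from $\mathcal K_u$ is 1-Lipschitz, so $d(\mathcal K_u)$ is within $O(\sqrt N)$ of the median of the squared distance. It therefore suffices to bound the squared distance with probability $3/4$.

*Step 1: four sums.* For a number $T\in[\Delta,CL]$, to be chosen below, put
$$\ell=\Big(\frac N{3\pi T}\Big)^{1/3},\qquad m=\frac{N}{3\pi\ell}=\ell^2T .$$
Then $c\eta^{-1/3}\le\ell\le C\eta^{-8/21}$. Hence
$$\ell L=O(R),\qquad \ell^2\eta=O(1),\qquad \ell^2\Delta\ge cN\eta^{10/21}=cR\,\eta^{-1/42}.\tag{10}$$
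On $I'=I\setminus S$ put $A_\mu=(\omega_\mu-\ell y_\mu)_+$. On the complement $I''$ of $I\cup S$ put $B_\mu=(-\omega_\mu-\ell b_\mu)_+$.

The functions $\phi_1(x)=\mathbb E(\omega_0-x)_+^2$ and $\phi_2(x)=x\,\mathbb E(\omega_0-x)_+$ on $[0,\infty)$ have bounded variation and Gaussian decay. Their integrals are $\beta/3$ and $\beta/6$. By (5), for either function $\phi$, both $\sum_{I'}\phi(\ell y_\mu)$ and $\sum_{I''}\phi(\ell b_\mu)$ equal
$$\frac{\beta N}\ell\int_0^\infty\phi+O(R+N\ell^{-3}+k),$$
and this error is $O(R)$. By Chebyshev's inequality, with probability at least $3/4$ we have
$$\sum A_\mu^2,\ \sum B_\mu^2=2m+O(R),\qquad \sum\ell y_\mu A_\mu,\ \sum\ell b_\mu B_\mu=m+O(R),$$
together with $\sum_{I'}\omega_\mu^2=N+O(R)$ and $\sum_S\omega_\mu^2=O(L)$. We may require as well that $u_\pm\omega_0$, $\sum_{S\cap I}y_\mu\omega_\mu$ and $\sum_{S\setminus I}b_\mu\omega_\mu$ are $O(\sqrt L)$.

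*Step 2: lower bound.* Take $u=u_+$ and
$$T=u^2+\mathcal B-t-\Delta=(u^2-2\tilde E_S)+t+\mathcal Y-\Delta\ge3\Delta .$$
Define $p\in\mathbb R^M$ by
$$p_\mu=(\ell y_\mu-\omega_\mu)_+\text{ on }I',\qquad p_\mu=B_\mu\text{ on }I'',\qquad p_\mu=0\text{ on }S\cap I,\qquad p_\mu=-\ell b_\mu\text{ on }S\setminus I .$$
Then $\varsigma_\mu p_\mu\ge0$. By (6), (10) and Step 1,
$$\ell\,p\cdot b=\ell^2t+m-\ell^2\mathcal B+O(R)=\ell^2(u^2-\Delta)+O(R)\le\ell^2u^2 .$$
Put $\psi=(-u\ell,\ \ell y-p)$. For $(r_0,r)\in\mathcal K_u$ we get $\psi\cdot(r_0,r)\le\ell'(p\cdot b-u^2\ell)\le0$. Hence $\operatorname{dist}^2(\omega,\mathcal K_u)\ge2\omega\cdot\psi-|\psi|^2$.

A coordinate in $I'$ contributes $\omega_\mu^2-A_\mu^2$ to the right side, and one in $I''$ contributes $B_\mu^2+2\ell b_\mu B_\mu$. The remaining coordinates contribute $-\ell^2(u^2+\mathcal Y+\mathcal B)+O(R)$ in total. Therefore
$$\operatorname{dist}^2\ge N+\ell^2(2T-u^2-\mathcal Y-\mathcal B)+O(R)=N+\ell^2(u^2-2\tilde E_S-2\Delta)+O(R)\ge N+\ell^2\Delta .$$

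*Step 3: upper bound.* Let $\tilde E_S\ge2\Delta$. Take $u=u_-$ and $T=t+\mathcal Y\ge2\Delta$. Put $r_0=u\ell$ and
$$r_\mu=\theta A_\mu-\ell b_0\text{ on }I',\quad r_\mu=\omega_\mu+B_\mu\text{ on }I'',\quad r_\mu=-\ell(y_\mu+b_0)\text{ on }S\cap I,\quad r_\mu=-\ell b_\mu\text{ on }S\setminus I .$$
Choose $\theta$ so that $y\cdot r=0$, that is,
$$\theta=\frac{\ell^2(b_0\|y\|_1+\mathcal Y)}{\sum\ell y_\mu A_\mu}=1+O(R/m).$$
Then $(r_0,r)\in\mathcal K_u$, with $\ell'=\ell$. Since $\sum\omega_\mu A_\mu=3m+O(R)$, the coordinates in $I'$ contribute $N-6m+2m+O(R)$ to $|\omega-(r_0,r)|^2$. The terms containing $b_0$ are $O(R)$ by (10). The coordinates in $I''$ contribute $2m+O(R)$, and the rest $\ell^2(u^2+\mathcal Y+\mathcal B)+O(R)$. Therefore
$$\operatorname{dist}^2\le N+\ell^2(u^2-2\tilde E_S)+O(R)\le N-\ell^2\Delta .$$
Together with (10), this proves (9).

*Step 4: conclusion.* By (8) and (9), the event $\mathcal L\cap\mathcal K_{u_+}\ne\{0\}$ has probability at most $\exp(-cL\eta^{-1/21})$. So does the event $\mathcal L\cap\mathcal K_{u_-}=\{0\}$, when $\tilde E_S\ge2\Delta$. Apply Markov's inequality and a union bound over the at most $e^L$ sets $S$. It is then likely that $Z$ is such that these bounds, with a smaller $c$, hold for all $S$ when only $\zeta$ is random. Fix such a $Z$.

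No $v\ne0$ has at most $k$ negative entries in $Zv$. Otherwise, taking $S$ to be the set of these entries and $\ell'=0$, the subspace $\mathcal L$ would meet $\mathcal K_{u_+}$ whenever $\zeta\cdot v\ge0$.

Now suppose $J=v-xw\ne0$, with $v\perp w$ and $x\ge0$, satisfies the closed inequalities of $s_S$. Then $z_\mu\cdot v\ge xh_\mu\ge0$ for $\mu\notin S$, which forces $v\ne0$ and contradicts the last paragraph. So the cell lies over $K_S$.

If $0\ne v\in K_S$, then
$$H(u_+/|v|)=\mathbb P(\zeta\cdot v\ge u_+)\le\exp(-cL\eta^{-1/21}).$$
For $\tilde E_S\le-2\Delta$ we have $u_+=0$, so this is impossible. In that case $S\ne\emptyset$, so $0\notin K_S$ either, and the cell is empty. In all other cases $u_+=O(\sqrt L)$ gives $|v|\le C\eta^{1/42}$.

If $\tilde E_S\ge2\Delta$, a nonzero point of $\mathcal L\cap\mathcal K_{u_-}$ has $\ell'>0$. It therefore yields $v\in K_S$ with $\zeta\cdot v\ge u_-$. This proves (a).

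For nonempty $K_S$, the median of $\max_{K_S}\zeta\cdot v$ is thus at most $u_+$, and it is at least $u_-$ when $\tilde E_S\ge2\Delta$. The mean is nonnegative, and by Gaussian concentration it is within $C\eta^{1/42}$ of the median. Finally, radial projection onto the sphere distorts distances in $w+K_S/a$ by a factor $1+O(\eta^{1/21})$. By the Sudakov–Fernique inequality, $W(s_S)$ equals this mean up to such a factor. This proves (b). ∎

## V. From widths to volumes

We now relate the volume of the central cell to its margin. The failure probability will be small enough to transfer the relation to every cell of the cluster.

**Proposition 5.** *It is likely that $X(s)=t+O(L\eta^{1/30})$.*

*Proof.* Put $K=K_\emptyset$ and $\nu=\eta^{1/30}$. The support patterns confine $Z_IK$ to $b_0\Sigma$, where
$$\Sigma=\{r\in\mathbb R^I:\ r\ge-\mathbf 1,\ y\cdot r=0\}$$
is a simplex of dimension $j-1$. By (6),
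$$\operatorname{vol}\Sigma=\frac{\|y\|_1^{j-1}|y|}{(j-1)!\,\prod_Iy_\mu}=\big(\beta e^{1-\mathbb E\ln Y}\big)^Ne^{O(R)} .$$
We claim that, likely,
$$\operatorname{vol}K=b_0^{\,n}\,\frac{\operatorname{vol}\Sigma}{\sqrt{n!}}\;e^{O(N\nu)}\qquad\text{if }t\ge\Delta.\tag{11}$$
For $t<\Delta$ we claim the corresponding upper bound, with $b_0$ replaced by $\Delta/(\beta N)$. Below, a $d$-dimensional ball of radius $x$ has volume $x^de^{O(d)}/\sqrt{d!}$.

*Upper bound.* Let $b_+=\max(t,\Delta)/(\beta N)$. By Proposition 4, $K$ lies in the unit ball. The kernel of $Z_I$ has dimension $i$, so
$$\operatorname{vol}K\le b_+^{j-1}\operatorname{vol}\Sigma\cdot D^{-1/2}\cdot C^i/\sqrt{i!}.$$
We have $\mathbb ED=n!/i!$ and $\mathbb E(D/\mathbb ED)^{-1/4}\le N^C$. Hence $D\ge e^{-4L}n!/i!$ is likely. Since $b_+^{-i}\le e^{CL\ln(1/\eta)}$, the upper bound follows.

For the lower bound let $t\ge\Delta$, and put $b'=b/b_0=h/\kappa$. Then $K/b_0=\{v:Zv+b'\ge0\}$, with $b'\ge\mathbf 1$ and $b'\ge h$. We construct a large set that nearly satisfies these inequalities and then repair it.

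*Step 1: a bounded part of the simplex.* Let $\tilde y_\mu=\max(y_\mu,\nu)$ on $I$. Since $\mathbb E(\max(Y,\nu)/Y)^{1/2}\le1+C\nu$, it is likely that $\prod_I(y_\mu/\tilde y_\mu)\ge e^{-CN\nu}$.

Choose $e$ uniformly in $\{e\ge0:\tilde y\cdot e\le\|y\|_1\}$. This set fills the fraction $\prod(y_\mu/\tilde y_\mu)$ of the pyramid with apex $0$ and base $\mathbf 1+\Sigma$. The numbers $\tilde y_\mu e_\mu/\|y\|_1$ have mean $1/(j+1)$ and second moment at most $2/j^2$. By (5), only $O(N\nu)$ of the $y_\mu$ are below $\nu$. So with probability at least $1/2$ we have $y\cdot e\ge\|y\|_1/2$ and $|e|\le C\sqrt N/\nu$. Comparing pyramids, we find that
$$\Sigma^*=\{r\in\Sigma:|r|\le C\sqrt N/\nu\}$$
has volume at least $e^{-CN\nu}\operatorname{vol}\Sigma$.

*Step 2: pulling back.* Fix a subspace $U\subset w^\perp$ of codimension $n_1=\lceil N\nu^6\rceil$. Its image $F=Z_IU$ is a uniform subspace of $y^\perp\cap\mathbb R^I$ of codimension $n_1-i$. The standard singular value bounds for Gaussian matrices, and Markov's inequality for the squared determinant, show that the following are likely:
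$$\|Z_I\|\le3\sqrt N,\qquad s_{\min}(Z_I|_U)\ge c\nu^6\sqrt N,\qquad \det(Z_I|_U)\le e^L\sqrt{\frac{(j-1)!}{(n_1-i)!}} .$$
For fixed $r$, the bound $\operatorname{dist}(r,F)\le2\nu^3|r|$ fails with probability at most $e^{-cn_1}$. By Fubini's theorem it is likely to hold on at least half of $\Sigma^*$.

Project this part of $\Sigma^*$ onto $F$, pull it back to $U$, and add the ball of radius $\nu^2$ in $U^\perp\cap w^\perp$. Call the resulting set $\Omega$. Every $v\in\Omega$ satisfies
$$|v|\le\rho:=C\nu^{-7},\qquad |(Z_Iv+\mathbf 1)_-|\le C\nu^2\sqrt N .$$
The fibers of the projection lie in balls of dimension $n_1-i$ and radius $\sqrt N$. Hence
$$\operatorname{vol}\Omega\ \ge\ \operatorname{vol}\Sigma^*\ \frac{(n_1-i)!}{N^{(n_1-i)/2}\sqrt{n_1!\,(j-1)!}}\ e^{-Cn_1\ln(1/\nu)}\ \ge\ \frac{\operatorname{vol}\Sigma}{\sqrt{n!}}\,e^{-CN\nu}.$$
In the last step the powers of $N$ cancel by Stirling's formula.

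*Step 3: the other patterns.* The pairs $(h_\mu,z_\mu)$ with $\mu\notin I$ are independent of $\Omega$, and $h_\mu$ has a bounded density. For $|v|\le\rho$ this gives
$$\mathbb E\exp\big[(z_\mu\cdot v+h_\mu/\kappa)_-^2/4\rho^2\big]\le1+C\kappa\rho .$$
Except with probability $e^{-L}$, therefore,
$$\sum_{\mu\notin I}(z_\mu\cdot v+b'_\mu)_-^2\le4\rho^2(CN\kappa\rho+L)\le CN\nu^9 .$$
By Fubini's theorem it is likely that $|(Zv+b')_-|\le C\nu^2\sqrt N$ on at least half of $\Omega$.

*Step 4: repair.* Round the entries of $(Zv+b')_-$ down to multiples of $\nu$. The result is $\nu$ times a nonnegative integer vector of $\ell^1$ norm at most $C\nu^2N$. There are at most $e^{CN\nu}$ such vectors. So one rounded vector $e$, with $|e|\le C\nu^2\sqrt N$, is shared by a set $\Omega'$ of volume at least $e^{-CN\nu}\operatorname{vol}\Omega$.

Kashin's theorem [17] states that, except with probability $Ce^{-cN}$, every $p$ in the kernel of an $N\times M$ Gaussian matrix satisfies $|p|\le C\|p\|_1/\sqrt N$. This property and the bound $s_{\min}\ge c\sqrt N$ do not depend on the signs of the patterns. Both are therefore likely for $G^T$ under $\mathbb Q$. By duality,
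$$\min_J\|GJ-e\|_\infty=\max\{p\cdot e:\ G^Tp=0,\ \|p\|_1\le1\}\le C\nu^2,$$
and a minimizer has $|J|\le C\nu^2$.

Write this minimizer as $xw+v_0$ with $v_0\perp w$. Then $Zv_0=GJ-xh\ge e-C\nu^2b'$. For $v\in\Omega'$ it follows that $Z(v+v_0)+b'\ge-2\nu b'$. Thus $\Omega'+v_0\subset(1+2\nu)K/b_0$, which proves (11).

*Passing to the sphere.* By Proposition 4,
$$P(s)=\frac1{|\mathbb S^n|}\int_{K/a}(1+|v|^2)^{-N/2}dv=\frac{\operatorname{vol}K}{a^n|\mathbb S^n|}\,e^{O(N\eta^{1/21})}.$$
Now use $b_0/a=\kappa$, $\ \mathbb E\ln Y=-(\gamma_E+\ln2)/2$, and $(\sqrt{n!}\,|\mathbb S^n|)^{1/N}=\sqrt{2\pi}\,e^{O(\eta)}$. For $t\ge\Delta$, (11) gives $P(s)^{1/N}=c_*\beta\kappa\,e^{O(\nu)}$, that is, $X(s)=te^{O(\nu)}$. For $t<\Delta$ the upper bound gives $X(s)\le C\Delta$. Since $t\le L$, the proposition follows. ∎

*Proof of Theorem 1.* The limit laws were obtained in Sec. III. Call a nonempty cell $\sigma$ *regular* if $X(\sigma)$ and $W(\sigma)^2/2$ are both within $CL\eta^{1/42}$ of $t(\sigma)$. This property depends only on the patterns and on $\sigma$. By Proposition 4 with $S=\emptyset$ and Proposition 5, it is likely that $s$ is regular.

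For fixed $S$, the map $\sigma\mapsto\sigma_S$ is injective, and $s$ is uniform among the nonempty cells. Hence
$$\mathbb Q(s_S\text{ is nonempty and not regular})\le\mathbb Q(s\text{ is not regular})\le N^Ce^{-cL}.$$
Take $L=A_0k\ln(eM/k)$, with a constant $A_0$ so large that $(eM/k)^kN^Ce^{-cL}\le N^{-3}$ for all $k\le N$. Then all nonempty cells $s_S$ with $|S|\le k$ are regular, and Proposition 4 and (7) hold, except with probability $N^{-2}$.

On this event $X(s_S)$ and $t(s_S)$ equal $(E_S)_++O(L\eta^{1/42})$. For a nonempty cell this follows from regularity and Proposition 4(b). For an empty cell it follows from Proposition 4(a), which also gives the criterion for emptiness. Choose $\delta_0$ so small that $k\le\delta_0N$ implies $\eta\le\eta_0$ and $CL\eta^{1/42}\le k(k/N)^{1/50}$. A union bound over $k$ completes the proof. ∎

## VI. Learning with errors

*Proof of Theorem 2.* Put $\tilde\varepsilon_\mu=y_\mu^2/2$ on $I$ and $\tilde\varepsilon_\mu=\varepsilon_\mu$ elsewhere. We have $t=o(k)$. By Theorem 1 and (7), uniformly over $|S|\le k$,
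$$X(s_S)=\Big(\sum_{\mu\in S}\tilde\varepsilon_\mu\Big)_++o(k),$$
and the sum is at least $-o(k)$ if the cell is nonempty. By (4), we may apply the law of large numbers to the $\tilde\varepsilon_\mu$.

(a) For $0\le\theta<1$, Maclaurin's inequality for elementary symmetric polynomials gives
$$\sum_{|S|=k}e^{\theta\sum_S\tilde\varepsilon_\mu}\le\binom Mk\Big(\frac1M\sum_\mu e^{\theta\tilde\varepsilon_\mu}\Big)^k=\binom Mke^{k\Lambda(\theta)+o(k)} .$$
This yields the upper bound.

For the lower bound take $x'>x$. Since $\mathbb E\varepsilon<0$ and $\Lambda'(\theta)\to\infty$ as $\theta\uparrow1$, some $\theta\in(0,1)$ has $\Lambda'(\theta)=x'$. The law of $\varepsilon$ tilted by $e^{\theta\varepsilon}$ has mean $x'$ and relative entropy $\Lambda^*(x')$.

Restrict the tilted law to a large compact interval and normalize it. Divide that interval into finitely many short pieces. Let the $l$-th piece have tilted mass $p_l$ and original mass $\pi_l$. It contains $(\pi_l+o(1))M$ of the $\tilde\varepsilon_\mu$. Choose $k_l=p_lk+O(1)$ indices from it, with $\sum k_l=k$. Because $1\ll k\ll M$, the number of choices is
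$$\binom Mk\exp\Big[-k\sum_lp_l\ln\frac{p_l}{\pi_l}+o(k)\Big].$$
For a large interval and short pieces, every such choice has $X(s_S)>xk$, and the sum in the exponent is arbitrarily close to $\Lambda^*(x')$. Now let $x'\downarrow x$.

For $x=0$ the optimal parameter is $\theta=\frac12(1-(\gamma-1)^{-2})$. Inserting it gives the stated number of nonempty cells.

(b) Define $u$ by $N\,\mathbb P(Y^2/2>u)=k$. Since $\mathbb P(Y^2/2>u)\sim e^{-u}/\sqrt{\pi u}$,
$$u=\ln\frac Nk-\frac12\ln\Big(\pi\ln\frac Nk\Big)+o(1).$$
Chebyshev's inequality gives $\sum_\mu(\tilde\varepsilon_\mu-u)_+=k+o(k)$. For each fixed $x$ it also gives $\#\{\mu:\tilde\varepsilon_\mu>u+x\}=ke^{-x}+o(k)$. So the $k$-th largest $\tilde\varepsilon_\mu$ is $u+o(1)$, and the $k$ largest have sum $k(u+1+o(1))$. They belong to the $k$ largest $\lambda_\mu$.

This proves the formula for the stated cell and for the largest cell within distance $k$. Summing over at most $(eM/k)^k$ cells changes the $N$-th root by a factor $1+O(kN^{-1}\ln(N/k))$. The resulting change in the bracket is $o(1)$. ∎

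To compare with [1], take $k=\lfloor\delta M\rfloor$ and let $N\to\infty$ before $\delta\to0$. Theorem 2 covers this order of limits by a diagonal argument. Let $2^{Nf}$ be the number of cells at distance $k$ whose crowding index is below $\alpha$. For fixed $x>0$ we obtain, in probability,
$$f=\gamma h_2(\delta)-\frac{\gamma\delta}{\ln2}\,\Lambda^*(x)+o(\delta)\qquad\text{at}\qquad\alpha=\log_2\frac{\gamma-1}{c_*\gamma\,\delta\,x},$$
where $h_2$ is the binary entropy. Since $\Lambda^*$ is strictly increasing on $[0,\infty)$, these cells are dominated by those with index close to $\alpha$. So $f$ is the internal spectrum of the cluster.

The version space of a student who tolerates the error rate $\delta$ has crowding index
$$\alpha_{cl}=\log_2\frac{\gamma-1}{c_*\gamma\,\delta\ln(1/\delta)}+o(1).$$
To this accuracy the student's best choice of errors is found greedily, from a single maximal-margin computation.

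## VII. On the spatial cell distribution

**Corollary 6.** *For $\gamma>2$ and any fixed $\mu$,*
$$\left(\frac{P(s_{\{\mu\}})}{P(s)}\right)^{1/N}\ \longrightarrow\ \Big(1+\frac{\varepsilon}{t_\infty}\Big)_+\qquad\text{in law},$$
*where $t_\infty$ is exponential of rate $1-(\gamma-1)^{-2}$ and independent of $\varepsilon$.*

*Proof.* Apply Theorem 1 with $k=1$. By exchangeability, given $t$ and the empirical distribution of the weights, $\varepsilon_\mu$ is a sample from that distribution. ∎

The limit has no atom at $1$. So a typical cell and a typical neighbor differ by an exponential factor in volume. The limit is positive with probability $2/\gamma$, in agreement with Cover's mean of about $2N$ neighbors per cell [2].

For $1\ll k\ll N$ the contrast grows. By Theorem 2, all but an exponentially small fraction (in $k$) of the outputs at distance $k$ are unrealizable. Yet some of them label cells whose crowding index lies below that of the center by $\log_2(k\ln(N/k))+O(1)$, in probability.

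The inference in [1] that neighboring cells have similar sizes was drawn from centers of finite crowding index, and our results do not contradict it there. They show that it fails for almost all cells above capacity. For these cells it is the quantity $X$ that changes additively from cell to cell, while the logarithm of the volume jumps by amounts of order $N$.

## VIII. Summary

For Gaussian patterns and $\gamma>2$, the maximal-margin solution of a typical cell determines the rescaled size $X$ of every cell within Hamming distance $\delta_0N$, up to the error in (1). Flipping a support pattern adds a multiple of its squared multiplier to $X$. Flipping any other pattern subtracts a multiple of its squared field. For $1\ll k\ll N$ this gives the internal spectrum of the cluster and the volume available to a student with $k$ errors in closed form.

At a fixed error rate the law holds only up to the stated error, and we do not obtain the exact spectrum there. The exponent $1/50$ has not been optimized. Centers chosen by a teacher, loads $\gamma\le2$, and the $\pm1$ patterns used in [1] are not covered.
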